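# Efficient Identification of Lévy-Driven Linear Systems with Finite or Infinite Fisher Information

Claude

*Autonomous unpublished manuscript*

Linear systems driven by the increments of a Lévy process are common models for non-Gaussian time series. Gerencsér and Mánfay identified such systems at the rate $N^{-1/2}$ by an empirical characteristic function (ECF) method, and argued that the method reaches the Cramér–Rao bound. For compound Poisson noise and for finely sampled Variance Gamma noise, however, the Fisher information is infinite and that bound is zero. We construct one estimator, using no noise model, that is efficient in these cases as well as in the regular one. If the noise density has a pole, a jump or a sharp cusp of unknown order, the estimator converges faster than $N^{-1/2}$. It is then asymptotically equivalent to the Bayes estimator that knows the density up to a shift. At the boundary of the regular case we obtain the rate $(N\log N)^{-1/2}$ and the optimal covariance. If the noise has an atom, the dynamics are recovered exactly with probability tending to one.

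## 1. Introduction

Jumps, skewness and heavy tails are often modelled by feeding a linear system with compound Poisson, CGMY or Variance Gamma (VG) noise. These laws have simple characteristic functions, but they need not have smooth densities. Our objective is to find the best accuracy with which the dynamics can be identified, and to attain it without knowing the noise law.

Gerencsér and Mánfay [1] assume a parametric noise model with zero mean and moments of all orders. They combine the prediction error (PE) method with the ECF method of Feuerverger and McDunnough [2], and compute the asymptotic covariance for a finite set of frequencies. Passing formally to a continuum of frequencies, they obtain the maximum likelihood covariance $\mu^{-1}R^{-1}$, where $\mu$ is the Fisher information of the noise. For $\mu<\infty$ this bound is also attained without a noise model, see Kreiss [3] and Drost, Klaassen and Werker [4]. Liu and Mu [5] study finite impulse response systems with unknown noise.

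Less is known when $\mu=\infty$. Stone [6] obtains an error $o_P(N^{-1/2})$ in the symmetric location problem. Ibragimov and Has'minskii [7] find the rates for locating a known singular density and show that Bayes estimators are efficient. Podgórski and Wallin [8] come close to these rates for poles by a leave-one-out likelihood. Hirano and Porter [9] and Chernozhukov and Hong [10] treat parametric regression with a density jump. Kleijn and Knapik [11] allow an unknown density with a jump, for independent samples. Compton and Valiant [12] and Compton and Schramm [13] adapt to mixtures of symmetric log-concave laws in location and regression models, up to logarithmic factors.

Our main result, Theorem 8.1, loses neither a logarithm nor a constant. The table shows what it gives for the noises above. For VG noise with variance rate $\nu$, sampled with step $h$, we put $\lambda=2h/\nu$.

| Noise | Order of the error |
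|---|---|
| CGMY with $Y>0$; VG with $\lambda>3/2$ | $N^{-1/2}$ |
| VG with $\lambda=3/2$ | $(N\log N)^{-1/2}$ |
| VG with $1<\lambda<3/2$ | $N^{-1/(2\lambda-1)}$ |
| VG with $\lambda=1$ | $N^{-1}\log N$ |
| VG with $\lambda<1$ | $N^{-1/\lambda}$ |
| Compound Poisson | zero, with probability tending to one |

The first row is known in substance. It is included because the procedure has to recognize that case. To our knowledge, efficient identification of the dynamics with an unknown noise law is new in the other rows.

### 1.1 Lévy systems in discrete time

Let $e_k=Z_{kh}-Z_{(k-1)h}$ be the increments of a Lévy process. We observe
$$y_k=A(\theta^*,q^{-1})e_k,\qquad 1\le k\le N,$$
where $q^{-1}$ is the backward shift and the system is at rest for $k\le0$. The parameter $\theta^*$ is an interior point of a known compact convex set $\Theta\subset\mathbb R^p$. The following conditions are assumed throughout.

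**Condition 1.1.** For $\theta\in\Theta$, $A(\theta,z)$ is a ratio of polynomials of bounded degree, with constant terms 1 and no zeros in $|z|\le1$. Their coefficients are $C^3$ near $\Theta$. The map $\theta\mapsto A(\theta,\cdot)$ is one-to-one, and its $p$ partial derivatives are linearly independent at each $\theta$.

**Condition 1.2.** The $e_k$ are i.i.d. and nonconstant, and $\mathbb E e_1^4<\infty$.

Fix a point $m^*$, which will be the singular point of the noise if there is one. Let $F$ be the law of $\xi_k=e_k-m^*$, and let $f$ be its density if it exists. Put $\mu=\int f'^2/f$ if $f$ is absolutely continuous, and $\mu=\infty$ otherwise. For $\rho=(\theta,m)$ define
$$\varepsilon_k(\theta)=A(\theta,q^{-1})^{-1}y_k,\qquad z_k(\rho)=\varepsilon_k(\theta)-m=\xi_k+w_k(\rho).$$
Thus $w_k$ vanishes at $\rho^*=(\theta^*,m^*)$.

Let $W_k=1+\sup_\theta\sum_{j=1}^3\|\partial_\theta^j\varepsilon_k(\theta)\|$. Both $w_k$ and $W_k$ are functions of $y_1,\dots,y_{k-1}$. By stability, for some $\alpha<1$,
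$$|w_k(\rho)-w_k(\rho')|\le W_k|\rho-\rho'|,\qquad W_k\le C\Big(1+\sum_{j<k}\alpha^{k-j}|e_j|\Big).\tag{1.1}$$
Here and below $c$ and $C$ are positive constants that may depend on the system and the noise law. The abbreviation w.h.p. means with probability tending to one. By (1.1) and the ergodic theorem, $\mathbb EW_k^4\le C$, and $N^{-1}\sum_{k\le N}W_k^4\le C$ w.h.p.

The matrices
$$R=\lim_k\operatorname{Cov}\varepsilon_{k\theta}(\theta^*),\qquad \mathcal R=\lim_k\mathbb E\,\nabla z_k(\rho^*)\nabla z_k(\rho^*)^T$$
are positive definite, and the $\theta$-block of $\mathcal R^{-1}$ is $R^{-1}$. Finally, we set
$$l=\log N,\qquad n=\lceil N/l\rceil,\qquad \eta=l^2N^{-1/2},\qquad \Lambda=2^{\lceil\sqrt l\,\rceil}.$$
Note that $\Lambda$ grows faster than any power of $l$ and more slowly than any power of $N$.

## 2. Types of noise and examples of Lévy processes

Put $d_t(x)=(\sqrt{f(x+t)}-\sqrt{f(x)})^2$ and $H(t)=\int d_t$. Writing $F(a,b)$ for the mass of an open interval, put
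$$D(x,s)=\big(F(x,x+s)^{1/2}-F(x-s,x)^{1/2}\big)^2 .$$
The triangle and Cauchy–Schwarz inequalities give, for $s>0$,
$$D(x,s)\le\int_{x-s}^xd_s,\qquad \int_a^bd_s\le\frac{s^2}4\int_a^{b+s}\frac{f'^2}f,\tag{2.1}$$
the latter when $f$ is absolutely continuous on $[a,b+s]$.

We use three shapes $g$, specified for $x>0$. In (P) and (C) we require $(a_+,a_-)\ne0$.

- **(P)** $g(\pm x)=a_\pm x^{\lambda-1}$ with $a_\pm\ge0$, $0<\lambda\le2$, and $\beta=\lambda$. If $\lambda=1$ we require $a_+\ne a_-$ and call the shape a jump. If $\lambda=2$ we require $a_+a_-=0$.
- **(L)** $g(\pm x)=a\log(1/x)+b_\pm$ with $a>0$, and $\lambda=\beta=1$.
- **(C)** $g(\pm x)=b+a_\pm x^{\lambda-1}$ with $b>0$, $1<\lambda\le3/2$, and $\beta=2\lambda-1$.

Let $\omega(t)=t^\beta$, except that $\omega(t)=t/\log(3+1/t)$ for (L). In all cases
$$K^\beta\omega(t)\le\omega(Kt)\le K^2\omega(t),\qquad K\ge1.\tag{2.2}$$

**Definition 2.1.** The noise is *regular* if $\mu<\infty$. It is *singular* if, for some shape with $\beta<2$ and some $\gamma>0$,
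$$\int_{-t}^t(\sqrt f-\sqrt g)^2=O(t^{\beta+\gamma})\qquad(t\downarrow0),\tag{2.3}$$
$$\lim_{K\to\infty}\limsup_{t\to0}\frac1{\omega(|t|)}\int_{|x|>K|t|}d_t=0.\tag{2.4}$$
It is *critical* if the following hold for some shape with $\beta=2$ and some $\gamma>0$:

- $f$ is absolutely continuous, $f(0)=g(0)$, and $f'=g'+O(|x|^{\lambda-2+\gamma})$ near 0;
- $f'^2/f$ is integrable outside every neighbourhood of 0;
- in case (P), $f$ vanishes on the side where $g$ does.

Critical noise also satisfies (2.3), and
$$\int_{|x|>t}f'^2/f=\iota\log(1/t)+O(1),$$
where $\iota=a_++a_-$ for (P) and $\iota=(a_+^2+a_-^2)/(4b)$ for (C). We define the rate $\delta_N$ for regular, critical and singular noise, respectively, by
$$\delta_N=(\mu N)^{-1/2},\qquad \delta_N=(\tfrac12\iota N\log N)^{-1/2},\qquad N\omega(\delta_N)=1 .$$

**Lemma 2.1.** *Let the noise be singular or critical.*

(a) *For small $s$, $D(js,s)\ge c\,\omega(s)$, where $j=0$ for a jump and $j$ is $2$ or $-2$ otherwise. Hence $\int_{|x|\le3|t|}d_t\ge c\,\omega(|t|)$ for small $t$.*

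(b) *For small $s$, $\sup_xD(x,s)\le C\omega(s)$. Moreover, $\limsup_{s\to0}\sup_{|x|>Ks}D(x,s)/\omega(s)\to0$ as $K\to\infty$.*

(c) *For all $t$, $H(t)\le C\omega(|t|)$ in the singular case and $H(t)\le Ct^2\log(3+1/|t|)$ in the critical case.*

*Proof.* With $g$ in place of $f$, rescaling gives the first claim of (a) and the bound $\int_{|x|\le K|t|}d_t\le C_K\omega(|t|)$. For (L) and (C), use $(\sqrt u-\sqrt v)^2\asymp(u-v)^2/(u+v)$. Both bounds pass to $f$ by (2.3). The region $|x|>K|t|$ is controlled by (2.4) in the singular case. In the critical case use (2.1), the bound $f'^2/f\le C/|x|$ near 0, and integrability elsewhere. The first inequality in (2.1) gives the remaining claims. ∎

Compound Poisson noise has an atom. CGMY, VG and gamma noises are self-decomposable: the Lévy measure of $e_1$ is $\kappa(x)|x|^{-1}dx$, with $\kappa$ nonincreasing in $|x|$ on each half-line. Put $\lambda=\kappa(0+)+\kappa(0-)\in(0,\infty]$. Put $\lambda_0=3/2$ if there are jumps of both signs, and $\lambda_0=2$ otherwise. The behaviour of such densities at the drift point was studied by Sato and Yamazato [14]. We need the following quantitative form.

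**Proposition 2.2.** *Self-decomposable noise is regular if it has a Gaussian part or $\lambda>\lambda_0$. Otherwise, suppose that $\kappa$ is Lipschitz on each open half-line. Then the noise is critical if $\lambda=\lambda_0$ and singular if $\lambda<\lambda_0$, with exponent $\lambda$. With jumps of both signs, its shape is* (P), (L) *or* (C) *according as $\lambda<1$, $\lambda=1$ or $\lambda>1$. With jumps of one sign, its shape is* (P).

*Proof.* First let $\kappa$ be Lipschitz, with any finite $\lambda$. Let $\xi$ be the sum of the jumps and $\varphi$ its characteristic function. Let $Y$ be independent of $\xi$, with the bounded density $|\kappa'|/\lambda$. Integration by parts gives $u\varphi'(u)/\varphi(u)=\lambda(\mathbb E\exp(iuY)-1)$. Integrating the resulting formula for $(u^\lambda\varphi)'$ shows that $\xi$ has the law of $U^{1/\lambda}V$, where $V=\xi+Y$ and $U$ is independent and uniform on $(0,1)$. This representation is classical [15].

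Therefore, for $x>0$ and symmetrically for $x<0$,
$$f(x)=\lambda x^{\lambda-1}\Gamma(x),\qquad\Gamma(x)=\int_x^\infty v^{-\lambda}f_V(v)\,dv,\qquad xf'=(\lambda-1)f-\lambda f_V.\tag{2.5}$$
On a side without jumps, $f=0$. On a side with jumps, $\xi$ is unbounded, so $f>0$.

Since $f_V$ is bounded, $f\le C(1+|x|^{\chi-1})$, where $\chi=1$ if $\lambda>1$ and $\chi=\lambda/2$ otherwise. Self-decomposable laws are unimodal [16], so
$$\|f(\cdot+t)-f\|_1\le2\sup_xF(x,x+t)\le Ct^\chi,\qquad 0<t\le1.$$
Hence $f_V$ is Hölder continuous with exponent $\chi$. Also, $f_V(0)>0$ exactly when there are jumps of both signs.

For $x\ge x_0>0$, Hölder continuity gives
$$f_V(x)^{1+1/\chi}\le C\int_x^{x+1}f_V\le Cx^\lambda\Gamma(x).$$
As $f_V$ is bounded, $f_V\le Cx\Gamma^\epsilon$ there for a small $\epsilon>0$. Thus $(\Gamma'/\Gamma)^2f\le C|\Gamma'|\Gamma^{\epsilon-1}$, and $f'^2/f$ is integrable away from 0.

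Near 0, (2.5) gives
$$f(\pm x)=\begin{cases}a_\pm x^{\lambda-1}+O(1),&\lambda<1,\\ f_V(0)\log(1/x)+b_\pm+O(x^{1/2}),&\lambda=1,\\ \frac{\lambda}{\lambda-1}f_V(0)+a_\pm x^{\lambda-1}+O(x),&1<\lambda<2.\end{cases}\tag{2.6}$$
In each case $|f'|\le C|x|^{\lambda-2}$. If $\lambda<1$ or $f_V(0)=0$, the leading coefficient on a side with jumps is $\lambda\Gamma(0)>0$.

In case (C), suppose that $a_+=a_-=0$. By (2.5), $f'$ is then bounded and $O(1/|x|)$, so $u\varphi(u)\in L^2$. But the monotonicity of $\kappa$ gives $|\varphi(u)|\ge c|u|^{-\lambda}$ for $|u|\ge1$. This contradicts $\lambda\le3/2$.

Let $\lambda<\lambda_0$. Then (2.3) follows from (2.6) and $(\sqrt f-\sqrt g)^2\le|f-g|$. Near 0 we have $f'^2/f\le C\omega(|x|)|x|^{-3}$. By (2.1), the upper limit in (2.4) is at most $CK^{\beta-2}$.

If $\lambda=\lambda_0=3/2$, then (2.5) and (2.6) give $f'=g'+O(1)$. If $\lambda=\lambda_0=2$, with positive jumps say, we obtain successively
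$$f_V\le Cx,\qquad f\le Cx\log(1/x),\qquad f_V\le CF(0,x)\le Cx^{3/2}.$$
Hence $f'=2\Gamma(0)+O(x^{1/2})$. Both cases are critical.

Finally, adding an independent variable does not increase Fisher information. This settles the case of a Gaussian part. If $\lambda>\lambda_0$, it allows us to replace $\kappa$ by a smaller monotone Lipschitz function. With jumps of both signs, choose one whose exponent lies in $(3/2,2)$. Then $f(0)>0$ and $f'\in L^2$ near 0. With jumps of one sign, choose one equal to a constant $\lambda'>2$ near 0 on that side. Then $f=c|x|^{\lambda'-1}$ there. In both cases $\mu<\infty$. ∎

For CGMY noise with $Y>0$ we have $\lambda=\infty$. For VG noise, $\kappa$ is exponential on each half-line and $\kappa(0\pm)=h/\nu$.

## 3. The ECF method with a growing set of frequencies

We use the scores of [1], with regularized weights as in [17], estimated from the residuals. Let $j=\lceil\log l\rceil$. Let $\mathbf t(x)$ be the vector of the functions $\cos ux$ and $\sin ux$ for $u=2^{-j},2\cdot2^{-j},\dots,2^j$. Write $\mathbb E_N$ and $\operatorname{Cov}_N$ for sample means and covariances.

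The PE estimate $\check\theta$ minimizes the sample variance of $\varepsilon_k(\theta)$. At $\check\theta$ compute
$$\hat\Sigma=\operatorname{Cov}_N\mathbf t(\varepsilon),\qquad\hat\psi=\mathbb E_N\mathbf t'(\varepsilon),\qquad\hat R=\operatorname{Cov}_N\varepsilon_\theta .$$
Put $\hat{\mathbf a}=(\hat\Sigma+I/l)^{-1}\hat\psi$ and $\hat\mu=\hat\psi^T\hat{\mathbf a}$. With $S(\theta)=\operatorname{Cov}_N(\varepsilon_\theta(\theta),\mathbf t(\varepsilon(\theta)))$, define
$$\theta^E=\check\theta-(\hat\mu\hat R)^{-1}S(\check\theta)\hat{\mathbf a}.$$

**Theorem 3.1.** *We have $\hat\mu\to\mu$ in probability and $\sqrt N(\theta^E-\theta^*)\Rightarrow\mathcal N(0,\mu^{-1}R^{-1})$, where $1/\infty=0$.*

*Proof.* Define $\Sigma,\psi,\mathbf a,\mu_N$ like their estimates, using the law of $e_1$. Put $\sigma_N=\mathbf a^T(\mathbf t-\mathbb E\mathbf t(e_1))$. Then
$$\mu_N=\max_{\mathbf b}\{2\mathbf b^T\psi-\mathbf b^T\Sigma\mathbf b-|\mathbf b|^2/l\}.$$
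This increases to the supremum of $2\mathbb ET'(e_1)-\operatorname{Var}T(e_1)$ over trigonometric polynomials $T$ with dyadic frequencies.

For every law, $\mu$ is the supremum of $2\mathbb ET'(e_1)-\mathbb ET(e_1)^2$ over compactly supported $C^1$ functions [18, Section 4.4]. Periodizing such a function with a long period and taking Fejér means gives $\lim\mu_N\ge\mu$. If $\mu<\infty$, let $\sigma(x)=-(f'/f)(x-m^*)$. Then
$$2\mathbb ET'-\operatorname{Var}T=\mu-\operatorname{Var}(T-\sigma).$$
Thus $\mu_N\to\mu$ in all cases, and $\sigma_N\to\sigma$ in mean square if $\mu<\infty$.

Write $\tilde O(x)$ for $O_P(l^Cx)$. The PE cost and its first two derivatives converge uniformly. The limit has the unique minimizer $\theta^*$, with Hessian $2R$, and the empirical gradient at $\theta^*$ is $O_P(N^{-1/2})$. Hence $\check\theta-\theta^*=O_P(N^{-1/2})$.

The dimension of $\mathbf t$, its first two derivatives and $(\Sigma+I/l)^{-1}$ are bounded by $l^C$. So $\hat{\mathbf a}-\mathbf a$, $\hat\mu-\mu_N$ and $\hat R-R$ are $\tilde O(N^{-1/2})$. As $e_k$ is independent of the past, $S(\theta^*)=\tilde O(N^{-1/2})$, and the derivative of $S$ at $\theta^*$ in a unit direction $v$ is $Rv\psi^T+\tilde O(N^{-1/2})$. The second derivatives of $S$ are at most $l^C\mathbb E_NW^3$. Taylor's formula now gives
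$$\theta^E-\theta^*=-(N\mu_NR)^{-1}\sum_{k\le N}\big(\varepsilon_{k\theta}(\theta^*)-\mathbb E\varepsilon_{k\theta}(\theta^*)\big)\sigma_N(e_k)+\tilde O(N^{-1}).$$
If $\mu<\infty$, replace $\sigma_N$ by $\sigma$ and apply the martingale central limit theorem. If $\mu=\infty$, the main term is $O_P((N\mu_N)^{-1/2})$, because $\operatorname{Var}\sigma_N\le\mu_N$. ∎

## 4. A three-stage method

For singular noise, nearly all the information comes from observations close to the singular point. For independent samples with a singular end point this principle appears in [19]. The density cannot be learned directly at the relevant scale $\delta_N$. We learn it at a slightly coarser scale and extrapolate. In a suitable window, the fitted model is then close to the true one in total variation, jointly over the whole record.

The estimator $\hat\theta_N$ is defined as follows. Its ingredients are specified in Sections 5–7.

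1. Compute $\theta^E$ and $\hat\mu$. If the exact-fit rule of Section 5 returns a value, output it and stop.
2. From the first $n$ observations compute a scale $\hat s$, a preliminary estimate $\tilde\rho$, a statistic $\Xi$ and a shape $\hat g$.
3. If $\hat s\le N^{-1/2}$, put $\theta'=\theta^B$. If $\hat s>N^{-1/2}$ and $\Xi\ge\sqrt l$, put $\theta'=\theta^C$. Output $\theta'$ if it is defined and
$$|\theta'-\theta^E|\le N^{-1/2}\min(\hat\mu,l)^{-1/4}.\tag{4.1}$$
In all other cases output $\theta^E$.

## 5. Exact identification for noise with an atom

Call $\rho\in\Theta\times[-l,l]$ a *candidate* if there are $p+1$ indices $k\le n$ such that $W_k\le l$, $z_k(\rho)=0$, and the matrix of the gradients $\nabla z_k(\rho)$ has smallest singular value at least $1/l$. By Taylor's formula, distinct candidates with the same indices are at least $cl^{-2}$ apart. So there are at most $N^{p+2}$ candidates for large $N$.

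A *hit* of $\rho$ is an index $k>n$ with $z_k(\rho)=0$. Among the candidates with $|\theta-\theta^E|\le N^{-1/3}$, take one with the most hits. If it has a hit, return its $\theta$-component.

**Theorem 5.1.** *For atomless noise the rule almost surely returns nothing. For noise with an atom it returns $\theta^*$ w.h.p.*

*Proof.* The candidates are determined by the first $n$ observations. Given the past, the probability of a hit at time $k$ is the mass of the noise law at $m-(\varepsilon_k(\theta)-e_k)$. This proves the first claim.

Let $m_0$ be an atom of maximal mass $\varpi\in(0,1)$. By the ergodic theorem, the averages of $1\{e_k=m_0\}\nabla z_k\nabla z_k^T$ at $\theta^*$ converge almost surely to $\varpi\mathcal R>0$. Hence $(\theta^*,m_0)$ is a candidate for all large $N$. It has $(\varpi+o_P(1))N$ hits.

Fix $\epsilon>0$. Since $\max_kW_k=O_P(N^{1/4})$, the differences $\varepsilon_k(\theta)-e_k$ are $o_P(1)$, uniformly over $k$ and the competing candidates. So w.h.p. each competitor can reach at most one of the finitely many atoms of mass above $\epsilon$. If $\theta\ne\theta^*$, Lemma A.1 shows that it is aligned with that atom at no more than $(\varpi+\epsilon)N$ times. Its conditional hit probabilities therefore sum to at most $(\varpi(\varpi+\epsilon)+\epsilon)N$.

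By Lemma A.2, the hit counts differ from these sums by $o_P(N)$, uniformly over all candidates. For small $\epsilon$, every competitor with $\theta\ne\theta^*$ thus loses w.h.p. ∎

## 6. Estimating the noise near a singular point

Let $\hat F_\rho$ be the empirical law of $z_1(\rho),\dots,z_n(\rho)$, and let $\hat D_\rho$ be $D$ computed from $\hat F_\rho$. Comparisons of interval counts on the square-root scale are also used in [12, 13].

Let $\mathcal G$ be the grid of mesh $4^{-l^2}$ in $\Theta\times[-l,l]$. Let $\hat s$ be the smallest power of 2 in $[2^{-l^2},l^3N^{-1/2}]$, if there is one, such that
$$\max_{\rho\in\mathcal G}\hat D_\rho(0,\hat s)\ge\eta^2,$$
and let $\tilde\rho$ be a maximizer. Put $r=\Lambda\hat s$, $r_0=l^2\hat s$, and
$$\Xi=\sum_tt^{-2}\big(\hat D_{\tilde\rho}(2t,t)+\hat D_{\tilde\rho}(-2t,t)\big),$$
where $t$ runs over the powers of 2 in $[r,1/\Lambda]$. All intervals that we use belong to the family $\mathcal I$ of intervals $(it,(i+1)t)$, with $-3\le i\le2$ and $t$ a power of 2 in $[2^{-l^2},1]$.

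**Theorem 6.1.** *For regular noise, $\theta'$ is undefined w.h.p. For singular or critical noise, w.h.p.*
$$\omega(\hat s)\asymp\eta^2,\qquad|\tilde\rho-\rho^*|\le C\hat s,\qquad\max_{I\in\mathcal I}\big|\hat F_{\tilde\rho}(I)^{1/2}-F(I)^{1/2}\big|\le l\eta.\tag{6.1}$$
*Moreover, w.h.p. the third stage selects $\theta^B$ for singular noise and $\theta^C$ for critical noise.*

*Proof.* There are at most $\exp(Cl^2)$ pairs $(\rho,I)\in\mathcal G\times\mathcal I$. Lemma A.2, with $x$ a large multiple of $l$, gives w.h.p. for all of them
$$\hat F_\rho(I)^{1/2}=\Big(\frac1n\sum_{k\le n}F(I-w_k(\rho))\Big)^{1/2}+o(\eta).$$
For the intervals in $\mathcal I$, the triangle inequality then gives
$$\hat D_\rho(x,s)^{1/2}\le\Big(\frac1n\sum_kD(x-w_k(\rho),s)\Big)^{1/2}+o(\eta),\tag{6.2}$$
$$\big|\hat F_\rho(I)^{1/2}-F(I+v)^{1/2}\big|\le\Big(\frac1n\sum_kH(w_k(\rho)+v)\Big)^{1/2}+o(\eta),\qquad v\in\mathbb R.\tag{6.3}$$

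For regular noise, $D(x,s)\le\mu s^2/4$ by (2.1). So (6.2) excludes $\hat s\le N^{-1/2}$. If $\hat s>N^{-1/2}$, then $\eta/r\to0$. The intervals $\pm(t,3t)$ cover each point at most twice, so (2.1) and (6.2) give $\Xi\le\mu/2+o(1)<\sqrt l$.

Now let the noise be singular or critical. Take $j$ from Lemma 2.1(a), and apply (6.3) with $v=js$ at the grid point nearest to $(\theta^*,m^*+js)$. By Lemma 2.1(c) and (1.1), the average of $H$ is $o(\omega(s))$, uniformly in $s\ge2^{-l^2}$. Together with (6.2) and Lemma 2.1(b), this gives
$$c\,\omega(s)^{1/2}-o(\eta)\le\max_\rho\hat D_\rho(0,s)^{1/2}\le C\omega(s)^{1/2}+o(\eta).$$
Hence $\hat s$ exists and $\omega(\hat s)\asymp\eta^2$.

Given $\epsilon$ and $K$, Lemma A.1 provides a constant $K'$ such that $|\rho-\rho^*|\ge K's$ implies $|w_k(\rho)|>Ks$ for all but $\epsilon n$ indices. For large $K$, the average in (6.2) at $x=0$ is then at most $C\epsilon\,\omega(s)$. For small $\epsilon$, such a point cannot be $\tilde\rho$. This proves the second claim in (6.1). The third follows from (6.3) with $v=0$, since the average of $H$ is at most $Cl\eta^2$.

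For singular noise, $\hat s=N^{-1/\beta+o(1)}<N^{-1/2}$. For critical noise, $\hat s\asymp\eta$ and $l\eta/r\to0$. Lemma 2.1(a) and (6.1) then give $\Xi\ge cl$. ∎

We next fit the shape. For $j=0,1,2$, let $\hat M_j^\pm$ be the $\hat F_{\tilde\rho}$-mass of $\pm(2^jr,2^{j+1}r)$ divided by its length, and put $\hat M_j=(\hat M_j^+,\hat M_j^-)$. Put $\hat\beta=l/\log(1/\hat s)$. Let $\hat\lambda$ be the projection of
$$1+\log_2\frac{|\hat M_2-\hat M_1|}{|\hat M_1-\hat M_0|}$$
onto $[2\hat\beta/3,2]$, with $\hat\lambda=2$ if the denominator vanishes.

Let $\Psi_\lambda(v)$ be the affine function of $\int_1^vu^{\lambda-2}du$ whose averages over $(1,2)$ and $(2,4)$ are 0 and 1. Define
$$\hat g(\pm x)=\big[\hat M_0^\pm+(\hat M_1^\pm-\hat M_0^\pm)\Psi_{\hat\lambda}(x/r)\big]_+,\qquad x>0.$$

**Lemma 6.2.** *Suppose that (6.1) holds and $N$ is large. For singular noise,*
$$N\int_{|x|\le2r_0}(\sqrt{\hat g}-\sqrt f)^2\le\Lambda^{-c}.\tag{6.4}$$
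*For critical noise and almost every $x$ with $r\le|x|\le1/\Lambda$,*
$$|\hat g-g|+|x|\,|\hat g'-g'|\le\Lambda^{-c}|x|^{\lambda-1}.\tag{6.5}$$

*Proof.* Let $M_j$ be the corresponding averages of $g$. With $M_j$ and $\lambda$ in place of their estimates, the formula for $\hat g$ reproduces $g$ near 0. Also $M_2-M_1=2^{\lambda-1}(M_1-M_0)$.

Put $\tau=l\Lambda^{-\beta/2}$, and let $I$ be one of the six intervals. By (2.2), (2.3) and (6.1), the square roots of $\hat F_{\tilde\rho}(I)$ and $\int_Ig$ differ by at most $C\tau\omega(r)^{1/2}$. For every shape, $\int_Ig\le Cr^{2\lambda}/\omega(r)$ and $\omega(r)\le Cr^\lambda$. Therefore
$$|\hat M_j-M_j|\le C\tau r^{\lambda-1}.$$
We have $\hat\beta\to\beta$ and $2\beta/3<\lambda$. Except for a jump, $|M_1-M_0|=cr^{\lambda-1}$, so $\hat\lambda-\lambda=O(\tau)$. For a jump, $M_1=M_0$ and $\hat\lambda\ge2/3-o(1)$.

In the singular case, fix $\zeta$ with $\lambda/2<\zeta<\min(\lambda,1)$, taking $\zeta=3/5$ if $\lambda=1$. For $v\le1$, both $\Psi_{\lambda'}(v)$ and its $\lambda'$-derivative are $O(v^{\zeta-1})$, uniformly for $\lambda'$ in compact subsets of $(\zeta,2]$. Hence
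$$|\hat g(x)-g(x)|\le C\tau r^{\lambda-1}(|x|/r)^{\zeta-1},\qquad|x|\le r.$$
For (P) this gives
$$\int_{|x|\le2r_0}|\hat g-g|\le l^C\hat s^\beta\Lambda^{\lambda/2-\zeta}.$$
For (L) and (C), where $g\ge c$ near 0, it gives
$$\int_{|x|\le2r_0}(\hat g-g)^2/g\le l^C\hat s^\beta\Lambda^{1-2\zeta}.$$
Both exponents of $\Lambda$ are negative, and $N\hat s^\beta\le l^C$. With (2.3), this proves (6.4).

In the critical case we have $1\le|x|/r\le N$, so $(|x|/r)^{\hat\lambda-\lambda}=1+O(\tau l)$. The left side of (6.5) is therefore at most $C\tau l|x|^{\lambda-1}$. ∎

## 7. Re-estimation of the dynamics

Call an index $k$ *usable* if $n<k\le N$ and $W_k\le l$.

### 7.1 Singular noise

For usable $k$, let the window $I_k$ be the set of values of $y_k$ for which $|z_k(\tilde\rho)|\le r_0$. For other $k$, let $I_k$ be empty. Each window is determined by the past. Put $\hat\phi_k(\rho)=\int_{I_k}\hat g(z_k(\rho))\,dy_k$.

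On the ball $B=\{|\rho-\tilde\rho|\le l\hat s\}$, let $\hat\Pi_N$ be the probability measure with density proportional to
$$\prod_{k:\,y_k\in I_k}\hat g(z_k(\rho))\prod_{k:\,y_k\notin I_k}(1-\hat\phi_k(\rho)).\tag{7.1}$$
This is a partial likelihood in the sense of Cox [20]. Let $\theta^B$ be the mean of $\theta$ under $\hat\Pi_N$.

Let $P_\rho$ be the law with density $\prod_kf(z_k(\rho))$. By a *prior* we mean a continuous probability density $\pi$ with compact support in $\operatorname{int}\Theta\times\mathbb R$. Let $\Pi_N$ be the posterior in the model $(P_\rho)$, and let $\theta^\pi$ be the posterior mean of $\theta$. These two objects use the true $f$ and all the data. Write $\rho=\rho^*+\delta_Nu$.

**Theorem 7.1.** *Let the noise be singular and $\pi(\rho^*)>0$. Then*
$$\int(1+|u|^2)\,d|\hat\Pi_N-\Pi_N|\to0$$
*in probability. Also, $\int_{|u|>K}(1+|u|^2)\,d\Pi_N\to0$ in probability when first $N\to\infty$ and then $K\to\infty$. In particular,*
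$$\theta^B-\theta^\pi=o_P(\delta_N),\qquad \theta^B-\theta^*=O_P(\delta_N).$$

*Proof.* Let $\Omega$ be the event (6.1). It depends only on the first $n$ observations. For the analysis, make all windows empty off $\Omega$. Define $\phi_k(\rho)$ like $\hat\phi_k(\rho)$, with $f$ in place of $\hat g$. These probabilities are at most $1/2$ for large $N$.

Let $Q_\rho$ be the law under which $y_k$ has conditional density
$$f(z_k(\rho))\ \text{ on }I_k,\qquad f(z_k(\rho^*))\,\frac{1-\phi_k(\rho)}{1-\phi_k(\rho^*)}\ \text{ off }I_k.$$
Given the first $n$ observations, on $\Omega$ and for $\rho\in B$, define $\hat Q_\rho$ by replacing $f(z_k(\rho))$ with $\hat g(z_k(\rho))$ on $I_k$, and $\phi_k(\rho)$ with $\hat\phi_k(\rho)$ in the numerator.

Let $L$, $L^\circ$ and $\hat L$ be the density ratios of $P_\rho$, $Q_\rho$ and $\hat Q_\rho$ to $P_{\rho^*}$. Then $\hat L$ is proportional to (7.1). Under $P_{\rho^*}$, the mean absolute difference of two density ratios is at most the $L^1$ distance between the two laws. No absolute continuity is needed for this.

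Throughout, $\rho$ stays in a fixed compact set containing the support of $\pi$. A *one-step distance* is the integral of the squared difference of the square roots of two conditional densities.

*Step 1: continuity.* The one-step distances between $P_\rho$ and $P_{\rho'}$, and between $Q_\rho$ and $Q_{\rho'}$, are at most
$$H(w_k(\rho)-w_k(\rho'))\le CW_k^2\,\omega(|\rho-\rho'|).$$
The fourth moments of $W_k$ are bounded under $P_\rho$. They are also bounded under $Q_\rho$, because $z_k(\rho^*)$ is bounded on the window and has conditional density at most $2f$ outside it. Lemma A.3 and (2.2) give
$$\|P_\rho-P_{\rho'}\|_1+\|Q_\rho-Q_{\rho'}\|_1\le C|u-u'|^{\beta/2},\qquad|u-u'|\le1.\tag{7.2}$$

*Step 2: the discarded data are negligible.* Fix $K$ and let $|u|\le K$. By the triangle inequality, the one-step distance between $P_\rho$ and $Q_\rho$ is at most four times the integral of $d_{w_k(\rho)}(x)$ outside the window, in the coordinate $x=z_k(\rho^*)$. It is therefore always at most $C_KW_k^2/N$.

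Suppose that $\Omega$ holds, $k>n$, and $W_k\le K_1$ for a fixed $K_1$. Then the window contains $\{|x|\le r_0/2\}$, while $|w_k(\rho)|\le KK_1\delta_N=o(r_0)$. By (2.4), the distance is $o(1/N)$, uniformly.

By Lemma A.3, the laws of the first $n$ observations under $P_\rho$ and $P_{\rho^*}$ are at $L^1$ distance $O(\sqrt{n/N})$. Hence $P_\rho(\Omega)\to1$. The $P_\rho$-expectation of the sum of the one-step distances is thus at most $C_KK_1^{-2}+o(1)$. Since $K_1$ is arbitrary, Lemma A.3 gives
$$\sup_{|u|\le K}\mathbb E|L-L^\circ|\to0.$$

*Step 3: the fitted shape is accurate enough.* On $\Omega$, for $\rho\in B$, we have $|z_k(\rho)|\le2r_0$ throughout $I_k$. By (6.4), $\hat\phi_k\le1/2$ for large $N$. For $a,b\le1/2$ we have $|\sqrt{1-a}-\sqrt{1-b}|\le|\sqrt a-\sqrt b|$. So the one-step distance between $Q_\rho$ and $\hat Q_\rho$ is at most $2\Lambda^{-c}/N$.

Given the first $n$ observations, $|\hat L-L^\circ|$ therefore has mean at most $C\Lambda^{-c/2}$. On $B$ we have $|u|\le l^C$. Consequently
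$$\int_B(1+|u|^2)|\hat L-L^\circ|\,du\to0\quad\text{in probability}.$$

*Step 4: tails.* Here we adapt the argument of [7, Chapter I]. Define $s_N$ by $\omega(s_N)=\eta^2$, and let $B^*$ be the ball of radius $l^{3/2}s_N$ about $\rho^*$. On $\Omega$ it contains $B$.

By Lemma A.1 there is an event $\mathcal E\subset\Omega$, holding w.h.p., with the following property. For every $\rho$, at least $N/2$ indices $k>n$ satisfy $W_k\le C$ and $|w_k(\rho)|\ge c|\rho-\rho^*|$.

At these indices, the one-step distance from $P_{\rho^*}$ to $P_\rho$ is at least $c\,\omega(|\rho-\rho^*|)$. This follows from Lemma 2.1(a) and the fact that $H$ is bounded away from zero outside each neighbourhood of 0. The same bound holds for $Q_\rho$ when $\rho\in B^*$, because the window then contains $\{|x|\le3|w_k(\rho)|\}$.

Let $Y$ denote either $L$, or $L^\circ$ restricted to $B^*$, and let $h_k$ be the corresponding one-step distances. Successive conditioning gives $\mathbb E\,Y^{1/2}\exp(\frac12\sum h_k)\le1$. Thus
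$$\mathbb E[Y(u)^{1/2};\mathcal E]\le\exp(-c|u|^\beta),\qquad|u|\ge1.$$

Cut the part of the domain where $j\le|u|<j+1$ into $O(j^C)$ pieces of diameter at most $j^{-2(p+6)/\beta}$. Choose a point $u_i$ in each piece. The integral of $Y$ over this shell is at most
$$\sum_iY(u_i)+\sum_i\int_{\text{piece }i}|Y(u)-Y(u_i)|\,du.$$
The probability that $\mathcal E$ holds and the first sum exceeds $j^{-4}$ is at most $Cj^C\exp(-cj^\beta)$. By (7.2), the second sum exceeds $j^{-4}$ with probability at most $Cj^{-2}$. Summing over $j\ge K$ gives
$$\int_{|u|\ge K}(1+|u|^2)Y\,du\le C/K$$
outside an event of probability $C/K+o(1)$.

*Step 5: normalization.* On $\Omega$, the ball $B$ contains $\{|u|\le K\}$ for large $N$. Steps 2–4, the bound $\mathbb EL\le1$ and the continuity of $\pi$ give
$$\int(1+|u|^2)\Big|\hat L1_B-\frac{L\pi}{\pi(\rho^*)}\Big|du=o_P(1),\qquad\int(1+|u|^2)L\pi\,du=O_P(1).$$
Since $L(0)=1$, (7.2) shows that the average of $L$ over $|u|\le\epsilon$ is at least $1/2$ with probability at least $1-C\epsilon^{\beta/2}$. So the normalizing constants are bounded away from zero in probability. Dividing by them completes the proof. ∎

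### 7.2 Critical noise

Here the information is spread over many scales, and one scoring step suffices. Put
$$\hat\sigma(x)=-\frac{\hat g'(x)\,1\{r\le|x|\le1/\Lambda\}}{\max(\hat g(x),\hat g(-x))},\qquad\hat J=-\int\hat\sigma\hat g',\qquad X_k=\nabla z_k(\tilde\rho).$$
With sums over usable indices, let $\theta^C$ be the $\theta$-component of
$$\tilde\rho-\hat J^{-1}\Big(\sum X_kX_k^T\Big)^{-1}\sum X_k\,\hat\sigma(z_k(\tilde\rho)).$$

**Theorem 7.2.** *For critical noise, $\delta_N^{-1}(\theta^C-\theta^*)\Rightarrow\mathcal N(0,R^{-1})$.*

*Proof.* Condition on the first $n$ observations and assume (6.1). By (6.5), $|\hat\sigma|\le C|x|^{1-\lambda}$. On its support, for $|t|\le r_0$,
$$f'(x-t)=\hat g'(x)+O(\Lambda^{-c}|x|^{\lambda-2}),\qquad f(x-t)=g(x)+O(\Lambda^{-c}|x|^{2\lambda-3}).$$
Integration gives $\hat J=\iota\log(1/(r\Lambda))+o(1)\sim\iota l/2$ and, uniformly in these $t$,
$$\mathbb E\hat\sigma(\xi+t)=\mathbb E\hat\sigma(\xi)+t\big(\hat J+O(l\Lambda^{-c})\big),\qquad\operatorname{Var}\hat\sigma(\xi+t)=\hat J+o(1).$$

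For usable $k$ we have $|w_k(\tilde\rho)|\le r_0$ and $w_k(\tilde\rho)=X_k^T(\tilde\rho-\rho^*)+O(l\hat s^2)$. Therefore
$$\hat\sigma(z_k(\tilde\rho))=\mathbb E\hat\sigma(\xi)+\hat JX_k^T(\tilde\rho-\rho^*)+\Delta_k+O(\hat s\Lambda^{-c}),$$
where the $\Delta_k$ are martingale differences with conditional variances $\hat J+o(1)$.

The last coordinate of $X_k$ is $-1$, so the constant term affects only the estimate of $m$. The second term cancels the error of $\tilde\rho$. Since $N^{-1}\sum X_kX_k^T\to\mathcal R$ in probability, the remainder contributes $o_P(\delta_N)$. Finally, $|X_k\Delta_k|\le Cl/r=o(\sqrt N)$. The martingale central limit theorem gives $(N\hat J)^{-1/2}\sum X_k\Delta_k\Rightarrow\mathcal N(0,\mathcal R)$, and the claim follows. ∎

## 8. Efficiency of the three-stage method

**Theorem 8.1.** *Under Conditions 1.1 and 1.2, the estimator $\hat\theta_N$ has the following properties.*

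1. *For every noise law, $\sqrt N(\hat\theta_N-\theta^*)\Rightarrow\mathcal N(0,\mu^{-1}R^{-1})$.*
2. *For critical noise, $\sqrt{N\log N}\,(\hat\theta_N-\theta^*)\Rightarrow\mathcal N(0,2\iota^{-1}R^{-1})$.*
3. *For singular noise, $\hat\theta_N-\theta^*=O_P(\delta_N)$. Moreover, $\hat\theta_N-\theta^\pi=o_P(\delta_N)$ for every prior with $\pi(\rho^*)>0$.*
4. *For noise with an atom, $P(\hat\theta_N=\theta^*)\to1$.*

*Proof.* Theorem 5.1 proves part 4, and part 1 for noise with an atom. It also allows us to ignore the exact-fit rule otherwise.

If $\mu<\infty$, then $\hat\theta_N=\theta^E$ w.h.p. by Theorem 6.1. If $\mu=\infty$, then (4.1) gives $\hat\theta_N-\theta^E=o_P(N^{-1/2})$. In both cases Theorem 3.1 proves part 1.

For critical or singular noise, $\mu=\infty$. Theorems 6.1, 7.1 and 7.2 show that $\theta'$ has the stated properties. With the proof of Theorem 3.1, they also give
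$$\theta'-\theta^E=O_P\big(N^{-1/2}\min(\mu_N,l)^{-1/2}\big).$$
Hence (4.1) holds w.h.p., and $\hat\theta_N=\theta'$. ∎

### 8.1 Comparison with estimators that know the noise density

Let $T_N$ be any estimator of $\theta$ in the model $(P_\rho)$. It may depend on $f$. Fix $v\in\mathbb R^p$. For a prior $\pi$, put
$$\operatorname{Risk}_K(T_N)=\int\mathbb E_\rho\min\big\{K,\ \delta_N^{-2}(v^T(T_N-\theta))^2\big\}\,\pi(\rho)\,d\rho .$$

**Theorem 8.2.** (a) *For regular or critical noise,*
$$\lim_{K\to\infty}\liminf_N\sup_{|\rho-\rho^*|\le K\delta_N}\delta_N^{-2}\,\mathbb E_\rho(v^T(T_N-\theta))^2\ge v^TR^{-1}v.$$

(b) *For singular noise, every prior and every $K$,*
$$\lim_{K'\to\infty}\limsup_N\big[\operatorname{Risk}_K(\hat\theta_N)-\operatorname{Risk}_{K'}(T_N)\big]\le0.$$
*Even if $m^*$ is also known, no estimator has error $o_P(\delta_N)$ uniformly over $|\theta-\theta^*|\le\delta_N$.*

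*Proof.* (a) Projecting $v^TT_N$ onto the range of $v^T\theta$ makes the normalized loss bounded and does not increase it. We may therefore change the model by $o(1)$ in total variation.

For critical noise, convolve $f$ with the density $t^{-1}K_0(x/t)$, where $t=N^{-1/2}/l$ and $K_0$ is a $C^1$ density supported on $[-1,1]$ with finite Fisher information. By convexity and Lemma 2.1(c), this changes $P_\rho$ by $o(1)$.

By Cauchy–Schwarz, the Fisher information of the new density on $|x|>2t$ is at most $\int_{|x|>t}f'^2/f\sim\iota l/2$. On $|x|\le2t$ it is bounded. Indeed, for (P) it is at most $Ct^{-2}F(-3t,3t)$. For (C), the new density is bounded below there and has derivative $O(t^{-1/2})$.

So for both types of noise the information matrix of the record is at most $(1+o(1))\delta_N^{-2}\mathcal R$, uniformly on the ball. The van Trees inequality [21] bounds the Bayes mean square error matrix below by the inverse of the sum of the averaged information matrix and the information matrix of the prior. Choose a smooth prior on the ball with information $O((K\delta_N)^{-2})$, and let $K\to\infty$.

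(b) Theorem 8.1 holds at each $\rho$ with $\pi(\rho)>0$. By dominated convergence, $\operatorname{Risk}_K(\hat\theta_N)-\operatorname{Risk}_K(\theta^\pi)\to0$.

Under the joint law of $\rho$ and the data $y$, put $U=\delta_N^{-1}v^T(\theta-\theta^\pi)$, so that $\mathbb E[U\mid y]=0$. Fix $\epsilon\le1/2$. By Theorem 7.1 and Fatou's lemma there is an $M$ such that, for large $N$,
$$\mathbb E\big[(1+U^2)1\{|U|>M\}\mid y\big]\le\epsilon$$
outside an event of probability $\epsilon$. When this bound holds, expanding the square shows that for every real $x$,
$$\mathbb E\big[(U-x)^21\{|U|\le M\}\mid y\big]\ge\mathbb E[U^2\mid y]-2\epsilon.$$

Take $K'\ge(2M+\sqrt{2K})^2$. If $|x|\le M+\sqrt{2K}$, truncation at $K'$ is inactive on $|U|\le M$. For larger $|x|$, the conditional truncated risk is at least $K$. Hence
$$\operatorname{Risk}_{K'}(T_N)\ge\operatorname{Risk}_K(\theta^\pi)-(K+2)\epsilon.$$
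The last assertion follows from (7.2): two values of $\theta$ at distance $c\delta_N$ cannot be distinguished consistently when $c$ is small. ∎

## 9. Discussion

Theorems 8.1 and 8.2 cover every compound Poisson noise with four moments and every CGMY, VG and gamma noise. For an atomless law that is not regular, critical or singular, we prove only that the error is $o_P(N^{-1/2})$. This leaves open, for example, efficiency for laws with several equally strong singular points.

In the singular case, efficiency is measured by Bayes risks, with the drift $m^*$ unknown. All results concern a fixed noise law, and no uniformity over noise laws is claimed.

If the system starts in its stationary state, the data are those of a system at rest whose noise has a geometrically decaying perturbation, determined before time 1. For singular noise with $f>0$, such as VG noise, Lemma 2.1(c) and Kakutani's theorem show that their law is absolutely continuous with respect to the law studied here. Part 3 of Theorem 8.1 therefore remains true in that setting.

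The procedure was designed for the proofs. The grid in Section 6 has $\exp(O(\log^2N))$ points, and Section 5 assumes exact arithmetic. A fast version with the same accuracy remains to be found.

## Appendix A. Three probabilistic lemmas

**Lemma A.1.** *Let $\varpi$ be the largest mass of an atom of the noise, or 0 if there is none. For each $\epsilon>0$ there is a $c>0$ such that w.h.p., for all $\rho\in\Theta\times\mathbb R$ other than $\rho^*$,*
$$\#\{k\le N:|w_k(\rho)|\le c|\rho-\rho^*|\}\le(\varpi+\epsilon)N.$$

*Proof.* We have $w_k(\rho)/|\rho-\rho^*|=v_0+\sum_{1\le j<k}v_je_{k-j}$ with $|v_j|\le C\alpha^j$. The closure $\mathcal V$ of the set of these coefficient sequences is compact in $\ell^1$.

It does not contain 0. Indeed, along a sequence with $v\to0$ we would have $|\theta-\theta^*|/|\rho-\rho^*|\to1$. A limit point $\theta\ne\theta^*$ would then contradict injectivity in Condition 1.1, and the limit $\theta^*$ would contradict linear independence.

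Extend the noise to negative times and put $U_k(v)=v_0+\sum_{j\ge1}v_je_{k-j}$. This changes the sums above by terms that tend to zero almost surely as $k\to\infty$, uniformly in $v$. For $v\in\mathcal V$, conditioning on all but one noise variable gives $P(U_0(v)=0)\le\varpi$. By continuity, each $v$ has a neighbourhood $O_v$ and a constant $c_v>0$ with
$$P\Big(\inf_{v'\in O_v}|U_0(v')|\le2c_v\Big)<\varpi+\epsilon/2.$$
Take a finite subcover and apply the ergodic theorem. ∎

**Lemma A.2.** *Let $S$ be a sum of $n$ adapted indicators, and let $\bar S$ be the sum of their conditional means. For $x\ge1$,*
$$P\big(|S^{1/2}-\bar S^{1/2}|>5x\big)\le4n\exp(-x^2).$$

*Proof.* For $|u|\le1$, successive conditioning gives $\mathbb E\exp(u(S-\bar S)-u^2\bar S)\le1$. Apply Markov's inequality to all $u=\pm2^{-j}$ with $n^{-1/2}/2\le|u|\le1$. Outside the exceptional events, choose $|u|$ between $\frac12\min(1,x/\bar S^{1/2})$ and twice that value. This gives $|S-\bar S|\le3x\bar S^{1/2}+2x^2$, which implies the claim. ∎

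The last lemma is a form of an inequality of Kabanov, Liptser and Shiryaev [22].

**Lemma A.3.** *Let the laws $P$ and $Q$ have conditional densities $p_k$ and $q_k$ for $k\le N$, and put $h_k=\int(\sqrt{p_k}-\sqrt{q_k})^2$. Then*
$$\|P-Q\|_1^2\le40\,\mathbb E_P\sum_kh_k.$$

*Proof.* Put $\epsilon=\mathbb E_P\sum h_k$ and $Y_k=\prod_{j\le k}(q_j/p_j)^{1/2}$. Given the past, $Y_k$ has mean $Y_{k-1}(1-h_k/2)$. Let $T$ be the first time at which $Y$ exceeds 2, or $N$ if there is none.

Then $\mathbb EY_T\ge1-\epsilon$ and $\mathbb EY_T^2\le1$, so $\mathbb E(Y_T-1)^2\le2\epsilon$. Since $y\le2(y-1)^2$ for $y\ge2$, we get $\mathbb E[Y_T;Y_T>2]\le4\epsilon$. Hence $\mathbb EY_N\ge1-5\epsilon$. Finally, $\|P-Q\|_1^2\le8(1-\mathbb EY_N)$. ∎

## References

[1] Gerencsér L., Mánfay M. (2013). *Identification of finite dimensional linear systems driven by Lévy processes.* arXiv preprint.

[2] Feuerverger A., McDunnough P. (1981). *On the efficiency of empirical characteristic function procedures.* J. R. Stat. Soc. B, 43.

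[3] Kreiss J.-P. (1987). *On adaptive estimation in stationary ARMA processes.* Ann. Statist., 15.

[4] Drost F. C., Klaassen C. A. J., Werker B. J. M. (1997). *Adaptive estimation in time-series models.* Ann. Statist., 25.

[5] Liu Z., Mu B. (2026). *Asymptotically efficient finite impulse response system identification without noise knowledge.* arXiv:2611.34039.

[6] Stone C. J. (1975). *Adaptive maximum likelihood estimators of a location parameter.* Ann. Statist., 3.

[7] Ibragimov I. A., Has'minskii R. Z. (1981). *Statistical Estimation: Asymptotic Theory.* Springer.

[8] Podgórski K., Wallin J. (2015). *Maximizing leave-one-out likelihood for the location parameter of unbounded densities.* Ann. Inst. Statist. Math., 67.

[9] Hirano K., Porter J. R. (2003). *Asymptotic efficiency in parametric structural models with parameter-dependent support.* Econometrica, 71.

[10] Chernozhukov V., Hong H. (2004). *Likelihood estimation and inference in a class of nonregular econometric models.* Econometrica, 72.

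[11] Kleijn B., Knapik B. (2012). *Semiparametric posterior limits under local asymptotic exponentiality.* arXiv:1210.6204.

[12] Compton S., Valiant G. (2025). *Attainability of two-point testing rates for finite-sample location estimation.* arXiv:2502.05730.

[13] Compton S., Schramm T. (2026). *Algorithms for adaptive and heteroskedastic linear regression at the computational threshold.* arXiv:2608.18402.

[14] Sato K., Yamazato M. (1978). *On distribution functions of class L.* Z. Wahrsch. Verw. Gebiete, 43.

[15] Vervaat W. (1979). *On a stochastic difference equation and a representation of non-negative infinitely divisible random variables.* Adv. Appl. Probab., 11.

[16] Yamazato M. (1978). *Unimodality of infinitely divisible distribution functions of class L.* Ann. Probab., 6.

[17] Carrasco M., Florens J.-P. (2000). *Generalization of GMM to a continuum of moment conditions.* Econometric Theory, 16.

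[18] Huber P. J. (1981). *Robust Statistics.* Wiley.

[19] Janssen A., Reiss R.-D. (1988). *Comparison of location models of Weibull type samples and extreme value processes.* Probab. Theory Related Fields, 78.

[20] Cox D. R. (1975). *Partial likelihood.* Biometrika, 62.

[21] Gill R. D., Levit B. Y. (1995). *Applications of the van Trees inequality: a Bayesian Cramér–Rao bound.* Bernoulli, 1.

[22] Kabanov Yu. M., Liptser R. Sh., Shiryaev A. N. (1986). *On the variation distance for probability measures defined on a filtered space.* Probab. Theory Related Fields, 71.
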